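# A Second-Order Approximation for Balls

Claude

*Autonomous unpublished manuscript*

Cheang and Barron approximate a ball in $\mathbb R^d$ by a vote, the set of points lying in sufficiently many of $T$ half-spaces. A vote need not be convex, and we ask how accurate its convex hull can be. In every fixed dimension $d\ge2$ the best Hausdorff error is of exact order $T^{-2}$, as for polygons in the plane. For all $d$ and $\varepsilon$, the number of half-spaces needed for error $\varepsilon$ is $d/\sqrt\varepsilon$, up to a factor of order $\log(d/\varepsilon)$. By polarity, we also determine how round a Tukey depth region of $T$ points can be. At any fixed relative depth below one half, the best error is of order $T^{-2}$, compared with $T^{-1/2}$ for random points.

## 1. INTRODUCTION

Polytopes approximate the unit ball $B$ of $\mathbb R^d$ slowly. With $T$ facets or $T$ vertices, the least Hausdorff error is of order $T^{-2/(d-1)}$; see Gruber [9]. Cheang and Barron [6] did better by letting half-spaces vote. Given closed half-spaces $H_1,\dots,H_T$, with repetitions allowed, and a quota $k_0$, we call

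$$\mathcal N=\{x: x\text{ lies in at least }k_0\text{ of the }H_i\}\tag{1}$$

a *vote*. The bound in [6] for error $\varepsilon$ is $T=O(d^2/\varepsilon^2)$. Artstein-Avidan, Friedland and Milman [2], who speak of zigzag sets, reduced it to $O(d\varepsilon^{-2}\log(1/\varepsilon))$. In fixed dimension, discrepancy methods raise the exponent in the sampling rate $T^{-1/2}$ by a term of order $1/d$ (Matoušek [12], Siegel [13]).

These approximations are jagged, whereas the ball is convex. We ask what can be gained by filling in the dents. Say that $\mathcal N$ has *hull error* at most $\varepsilon$ if its closed convex hull satisfies

$$(1-\varepsilon)B\subset\operatorname{conv}\mathcal N\subset B.\tag{2}$$

Up to rescaling and a factor of 2, this measures the Hausdorff distance from the hull to $B$.

The question has a second meaning. Call a vote *centered* if every $H_i$ contains the origin in its interior. Centered votes have the form

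$$\mathcal N_k(P)=\{x: p\cdot x>1\text{ for fewer than }k\text{ of the points }p\in P\},$$

where $P$ is a multiset of $T$ points. When this set is bounded, its polar is

$$D_k(P)=\{y:\text{every closed half-space containing }y\text{ contains at least }k\text{ points of }P\}.$$

This is the depth region of Tukey [14], or the $k$-hull of Cole, Sharir and Yap [7]. So we are also asking how round a depth region of $T$ points can be. For random samples, Brunel [5] gives the rate $T^{-1/2}$. We have not found the extremal question in the literature.

An example shows both the mechanism and the difficulty. For $m\ge d$, let $P$ consist of the $2dm$ points $\pm\sqrt{m/i}\,e_j$, where $1\le i\le m$ and the $e_j$ are the coordinate vectors. Take $k=m-d+1$. On the unit sphere $\sum_j\lfloor mx_j^2\rfloor\ge k$, so $\mathcal N_k(P)\subset B$. The vote touches the sphere wherever all the $mx_j^2$ are positive integers.

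Away from the coordinate hyperplanes these contact points are about $1/m$ apart, so their convex hull comes within order $m^{-2}$ of the sphere. In the direction $e_1$, however, the vote reaches only to $\sqrt{k/m}$, and the error is of order $1/m$. The task is to remove every such bad direction.

We show that this can be done. For each $d\ge2$, the least hull error $\varepsilon_T$ of a centered vote satisfies, for large $T$,

$$\frac{(d-1)^2}{16\,T^2}\le\varepsilon_T\le\frac{C_d}{T^2}\tag{3}$$

(Theorems 1 and 2). The lower bound holds for all votes, even weighted ones. A second construction controls the dependence on $d$. It reaches hull error $\varepsilon$ with

$$T\le C\,\frac d{\sqrt\varepsilon}\,\log\frac d\varepsilon\tag{4}$$

half-spaces, where $C$ is absolute, and the vote can be taken centered when $\varepsilon\ge e^{-\sqrt d}$ (Theorem 3).

Two other lines of work are related. Bárány and Larman [3] study the convex hull of the lattice points in a large ball, which is likewise more accurate than the lattice spacing. Ben-Tal and Nemirovski [4] approximate $B$ with $O(d\log(1/\varepsilon))$ inequalities by adding variables and projecting. Our half-spaces all lie in $\mathbb R^d$.

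## 2. SOME BACKGROUND AND A LOWER BOUND

Throughout, $d\ge2$, $0<\varepsilon<1$, $S$ is the unit sphere and $|\cdot|$ is the Euclidean norm. A set $V\subset S$ is *$\rho$-dense* if every point of $S$ is within distance $\rho$ of a point of $V$. For $\rho<\sqrt2$, comparison of support functions then gives

$$\operatorname{conv}V\supset(1-\rho^2/2)B.\tag{5}$$

For a multiset $P$, put

$$F^+(x)=\#\{p\in P:p\cdot x\ge1\},\qquad F^-(x)=\#\{p\in P:p\cdot x>1\}.$$

The first lemma rests on the standard description of depth regions by quantiles; see [5, Lemma 1].

**LEMMA 1.** (i) *The vote $\mathcal N_k(P)$ is bounded if and only if $0$ is interior to $D_k(P)$. In that case $D_k(P)$ is the polar of $\operatorname{conv}\mathcal N_k(P)$.*

(ii) *If $F^+\ge k$ on $S$, and $F^-<k$ on a $\rho$-dense subset of $S$ with $\rho<\sqrt2$, then $\mathcal N_k(P)$ has hull error at most $\rho^2/2$.*

*Proof.* Let $q(x)$ be the $k$th largest of the numbers $p\cdot x$. It is continuous and positively homogeneous, and

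$$\mathcal N_k(P)=\{q\le1\},\qquad D_k(P)=\{y:y\cdot u\le q(u)\text{ for all }u\in S\}.$$

Both conditions in (i) say that $q>0$ on $S$. The vote is then the union of the segments $[0,u/q(u)]$, which gives the polarity. In (ii), $q\ge1$ on $S$, so the vote lies in $B$. It contains the dense subset, and (5) applies. ∎

The lower bound uses a count of vertices. Its dual form, for facets of depth regions, is in Liu, Mosler and Mozharovskyi [11].

**THEOREM 1.** *Suppose membership in $\mathcal N$ is determined, by any rule, from membership in $T$ half-spaces. If $\mathcal N$ has hull error at most $\varepsilon$, then*

$$T\ge\frac{d-1}{4\sqrt\varepsilon}.$$

*Proof.* The closure of $\mathcal N$ is a finite union of polytopes cut out by the $T$ bounding hyperplanes. Hence each vertex of $\operatorname{conv}\mathcal N$ lies on at least $d$ lines that are intersections of $d-1$ of these hyperplanes. A line contains at most two vertices. The number $n$ of vertices therefore satisfies

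$$n\le\frac2d\binom T{d-1}\le\Big(\frac{eT}{d-1}\Big)^{d-1}.\tag{6}$$

By (2), the caps $\{u\in S:u\cdot v/|v|\ge1-\varepsilon\}$ around the vertices $v$ cover $S$. The convex hull of such a cap lies in a ball of radius $\sqrt{2\varepsilon}$. Surface area is monotone on convex sets, so the cap has relative area at most $(2\varepsilon)^{(d-1)/2}$. Thus

$$n\ge(2\varepsilon)^{-(d-1)/2}.\tag{7}$$

Combine (6) and (7), and use $e\sqrt2<4$. ∎

## 3. BOUNDING THE HULL ERROR IN FIXED DIMENSION

We superpose rotated copies of the example in Section 1, each relied on only where it works well. The main point is to keep the rounding errors of one copy from destroying too many contact points of another.

First we pass from functions to points. A *profile* is a nondecreasing, right-continuous function $\varphi$ on $[0,1]$ with $\varphi(0)=0$. We set $\varphi(0-)=0$. Given a profile, a unit vector $a$ and a positive integer $Q$, take the points $\pm a/\sqrt{t_i}$, where

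$$t_i=\min\{t:\varphi(t)\ge i/Q\}>0,\qquad 1\le i\le Q\varphi(1).$$

There are at most $2Q\varphi(1)$ of them. With $t=(a\cdot x)^2$ and $x\in S$, their counts satisfy

$$F^+(x)\ge Q\varphi(t)-1,\qquad F^-(x)\le Q\varphi(t-).\tag{8}$$

Next we choose the copies. Put $\gamma=1/(3d^2)$. For an orthonormal basis $a_{r1},\dots,a_{rd}$, write

$$u_{rj}(x)=(a_{rj}\cdot x)^2,\qquad U_r=\{x\in S:|u_{rj}(x)-1/d|<\gamma\text{ for all }j\}.$$

Finitely many such open sets cover $S$. Repeating each basis $d$ times, we obtain bases indexed by $r=1,\dots,R$ such that every point of $S$ lies in at least $d$ of the $U_r$.

Fix a $\Lambda$-Lipschitz function $w:[0,1]\to[0,1]$ that equals $1$ for $|t-1/d|\le\gamma$ and $0$ for $|t-1/d|\ge2\gamma$. Let $\sigma(t)=\lfloor t\rfloor+1-t$. This sawtooth takes values in $(0,1]$ and has left limit $0$ at each integer. For positive integers $m_r$, define

$$E_r(x)=\sum_{j=1}^d w(u_{rj}(x))\,\sigma(m_ru_{rj}(x)),\qquad g_r(x)=\min_j w(u_{rj}(x)).$$

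On $S$ we have $\sum_jm_ru_{rj}=m_r$, so $\sum_j\sigma(m_ru_{rj})$ is a positive integer. Hence

$$E_r\ge g_r\quad\text{on }S.\tag{9}$$

Call $x\in S$ *good* if there is an index $r$ such that $x\in U_r$, every $m_ru_{rj}(x)$ is an integer, and

$$E_s(x)\le g_s(x)+\frac1{4R}\qquad\text{for all }s\ne r.\tag{10}$$

Thus one copy has a contact point at $x$, and all the others nearly attain their lower bounds (9). The following lemma is proved in Appendix A.

**LEMMA 2.** *There are positive numbers $\lambda_1,\dots,\lambda_R$ and $C_0$ such that, for every integer $m\ge C_0$, the choice $m_r=\lceil\lambda_rm\rceil$ makes the good points $C_0/m$-dense.*

**THEOREM 2.** *Let $d\ge2$ and $0<\alpha<1/2$. There is a constant $C=C(d,\alpha)$ such that for every $T\ge C$ some centered vote $\mathcal N_k(P)$, with $\#P=T$ and $k=\lceil\alpha T\rceil$, has hull error at most $C/T^2$.*

*Proof.* We use three groups of profiles. The first consists of

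$$\varphi_r(t)=(m_r+\Lambda)t+w(t)\sigma(m_rt),$$

each used in the $d$ directions $a_{rj}$, with $m_r$ as in Lemma 2. Its jumps are upward and its slope between jumps is nonnegative, so $\varphi_r$ is a profile. On $S$,

$$\sum_j\varphi_r(u_{rj})=m_r+\Lambda+E_r.\tag{11}$$

The second group offsets the even continuous function $\sum_rg_r$. Approximate its negative on $S$, within $1/8$, by an even polynomial. Powers of linear forms span the homogeneous polynomials. So there are unit vectors $b_l$, polynomials $\pi_l$ with $\pi_l(0)=0$, and a constant $\kappa$ such that

$$\Big|\sum_rg_r(x)+\sum_l\pi_l\big((b_l\cdot x)^2\big)-\kappa\Big|\le\frac18\qquad(x\in S).\tag{12}$$

Complete each $b_l$ to an orthonormal basis, giving the new vectors the zero polynomial. Then add the same large multiple of $t$ to every $\pi_l(t)$. This changes only $\kappa$, and it makes every $\pi_l$ a profile. None of these choices depends on $m$.

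The third group sets the level $k$. Let $\psi(t)=1-(1-t)^n$. The average of $\psi((b\cdot x)^2)$ over $b\in S$ has a constant value $\mu$ on $S$, and $\mu\to1$ as $n\to\infty$. Fix $n$ so that $\mu>2\alpha$. By Carathéodory's theorem in a finite-dimensional space of polynomials, some finite convex combination satisfies

$$\sum_l\zeta_l\,\psi\big((b'_l\cdot x)^2\big)=\mu\qquad(x\in S).$$

We use the profiles $\theta\zeta_l\psi$ in the directions $b'_l$, with $\theta\ge0$ to be chosen.

Let $M$ be the total number of profile–direction pairs. It does not depend on $m$ or $\theta$. Let $\Phi^+(x)$ be the sum of all $M$ terms $\varphi((a\cdot x)^2)$, and let $\Phi^-(x)$ be the sum of the corresponding left limits. Put

$$Z=\sum_r(m_r+\Lambda)+\kappa+\theta\mu.$$

By (9), (11) and (12), $\Phi^+\ge Z-1/8$ on all of $S$.

At a good point with index $r$, the left limits of the sawteeth in $E_r$ vanish, whereas $g_r=1$. Using (10) for the other indices, we get

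$$\Phi^-\le Z+\frac18-1+\frac14=Z-\frac58.$$

Now apply (8) to every pair, with $Q=2M+1$. Take $m=\lfloor cT\rfloor$ and define $\theta$ by

$$Q(Z-1/8)-M=k.$$

If $c>0$ is small and $T$ is large, then $\theta\ge0$ and $Q\theta\mu\le k+O(1)$. The number of points used is at most

$$2Q\theta+O(m)+O(1)\le(2\alpha/\mu)T+O(cT)+O(1).$$

The implied constants depend only on $d$ and $\alpha$, so this is at most $T$ for small $c$ and large $T$. Bring the total to $T$ by adding nonzero points from the interior of $B$, which do not affect $F^\pm$ on $S$.

We then have $F^+\ge k$ on $S$, and $F^-\le k+M-Q/2<k$ at every good point. Lemmas 1 and 2 give hull error at most $C_0^2/(2m^2)$. ∎

## 4. BOUNDS IN HIGH DIMENSION

The constant in Theorem 2 comes from a compactness argument. To control the dependence on $d$, we use votes made of many thin needles whose tips can be prescribed. Write $\ell(x)=\sum_jx_j$ and $\nu=(1,\dots,1)/\sqrt d$.

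Let $A_1,\dots,A_d$ be disjoint finite sets of *letters*, with union $A$. Each letter $a$ carries real numbers $c(a)$, $\beta(a)$ and $\omega(a)\ge0$, and a vector $v(a)$ in some fixed Euclidean space. A word $(a_1,\dots,a_d)$ with $a_j\in A_j$ is *admissible* if

$$\sum_jc(a_j)=1,\qquad\sum_jv(a_j)=0.$$

Its *tip* is

$$z=\frac{\sum_j\omega(a_j)}{\sum_j\beta(a_j)}\,\big(c(a_1),\dots,c(a_d)\big).\tag{13}$$

**LEMMA 3.** *Suppose that $a\mapsto(c(a),v(a))$ is injective on each $A_j$, that admissible words exist, and that $\sum_j\beta(a_j)>0$ for each of them. Then the union of the segments $[-z,z]$, over all tips $z$, is a Hausdorff limit of centered votes with $2\,\#A$ half-spaces.*

The proof is in Appendix B. The cost is the number of letters, however many words and linear constraints there are.

We also need to round a direction to a short list of coordinate values while keeping their sum fixed. For an integer $m\ge6$, let $Y$ be the power of two with $dm\le Y<2dm$, and put

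$$\Gamma=\{i2^l:\ i,l\in\mathbb Z,\ |i|\le m+2,\ 1\le2^l\le Y\}.$$

Then

$$\#\Gamma\le(2m+5)\log_2(4dm).\tag{14}$$

**LEMMA 4.** *For every $u\in S$ with $\ell(u)\ge0$ there is $y\in\Gamma^d$ with $\ell(y)=Y$ and $|y|\le2mY/\sqrt d$, making an angle at most $5/m$ with $u$.*

*Proof.* Let $x$ be the positive multiple of $u+\nu/m$ with $\ell(x)=Y$. Then

$$m\sqrt d\le Y/\sqrt d\le|x|\le(m+1)Y/\sqrt d\le mY.$$

Order the coordinates so that $|x_1|\ge\dots\ge|x_d|$. Put $h_0=0$, and let $h_j$ be the least power of two that is at least $\max(1,|x_j|/m,h_{j-1}/2)$. Then $Y\ge h_1\ge\dots\ge h_d$, and

$$h_j\le\max(1,\,2|x_j|/m,\,h_{j-1}/2).$$

Summing squares gives $|h|^2\le d+4|x|^2/m^2+|h|^2/4$. Since $d\le|x|^2/m^2$, it follows that $|h|\le3|x|/m$.

Let $Y_j$ be a multiple of $h_j$ nearest to $x_1+\dots+x_j$. Put $Y_0=0$ and $y_j=Y_j-Y_{j-1}$. Then $\ell(y)=Y_d=Y$ and $|y-x|\le|h|$. Each $y_j$ is a multiple of $h_j$, and

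$$|y_j|\le|x_j|+(h_j+h_{j-1})/2\le(m+2)h_j.$$

Hence $y\in\Gamma^d$. Also $|y|\le(1+3/m)|x|\le2mY/\sqrt d$. The angle between $u$ and $y$ is at most $\arcsin(1/m)+\arcsin(3/m)\le5/m$. ∎

**THEOREM 3.** *There is an absolute constant $C$ such that the following hold for all $0<\varepsilon<1$.*

(i) *For $d\ge2$, some vote with $T\le Cd\,\varepsilon^{-1/2}\log(d/\varepsilon)$ has hull error at most $\varepsilon$.*

(ii) *For $d\ge4$, some centered vote with $T\le Cd\,\varepsilon^{-1/2-3/\sqrt d}\log(d/\varepsilon)$ has hull error at most $\varepsilon$.*

*Proof.* Take $m=\lceil8/\sqrt\varepsilon\,\rceil$.

(i) Let each $A_j$ be a copy of $\Gamma$. Give the letter $t$ the data

$$c=t/Y,\qquad\beta=t^2,\qquad\omega=2Y^2d^{-3/2},\qquad v=0.$$

The admissible words are the $y\in\Gamma^d$ with $\ell(y)=Y$, and their tips are $2(\nu\cdot y)y/|y|^2$.

The map $u\mapsto2(\nu\cdot u)u$ sends the hemisphere $\{u\in S:\ell(u)\ge0\}$ onto the sphere $\nu+S$. The distance between two images is at most twice the angle between the arguments. By Lemma 4, the tips form a $10/m$-dense subset of $\nu+S$. By (5), the convex hull of the segments $[0,z]$ lies between $\nu+(1-50/m^2)B$ and $\nu+B$.

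Take the votes of Lemma 3 and intersect them with the half-space $\{\ell\ge0\}$. The result is again a vote: add $2\,\#A$ copies of this half-space and raise the quota by $2\,\#A$. Every tip has $\ell(z)>0$, so the convex hulls of these votes converge to the hull just described. Since $50/m^2<\varepsilon$, a translation and a slight rescaling give (2). The number of half-spaces is $4d\,\#\Gamma$, and (14) proves (i).

(ii) Now the needles must start from the center of the ball, so we would like the tips to be $y/|y|$. Formula (13) has no square root. We use instead

$$z=\frac{2\eta s\,y}{|y|^2+\eta^2s^2},\qquad |z|=1-\frac{(|y|-\eta s)^2}{|y|^2+\eta^2s^2},\tag{15}$$

where $\eta=Y/(m\sqrt d)$ and $s$ is a nonnegative integer. Every $s$ gives a point of $B$, and the point is close to $S$ when $\eta s$ is close to $|y|$. We store the digits of $s$ in the letters.

Let $L=\lfloor\sqrt d\rfloor\ge2$ and $n=\lfloor(2m^2)^{1/L}\rfloor+1$. Label $L^2$ of the $d$ positions by the pairs $(i,i')$ with $0\le i,i'<L$. At such a position the letters are triples $(t,b,b')$, with $t\in\Gamma$ and $b,b'\in\{0,\dots,n-1\}$. Their data are

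$$c=t/Y,\qquad\beta=t^2+\eta^2n^{i+i'}bb',\qquad\omega=\begin{cases}2Y\eta\,n^ib,&i=i',\\0,&i\ne i'.\end{cases}$$

At the other positions the letters are the $t\in\Gamma$, with $c=t/Y$, $\beta=t^2$, $\omega=0$ and $v=0$.

On the digits of a word we impose the linear equations

$$b_{ii'}-b_{ii}=0,\qquad b'_{ii'}-b_{i'i'}=0\qquad(0\le i,i'<L).\tag{16}$$

That is, $v(a)$ is the list of contributions of the letter $a$ to the left sides of (16). This list determines both digits. Off the diagonal it contains $b$ and $b'$, and on the diagonal it contains $-b$ and $b'-b$. So the injectivity hypothesis of Lemma 3 holds.

Equations (16) say that $b_{ii'}=s_i$ and $b'_{ii'}=s_{i'}$ for the base-$n$ digits $s_i$ of a single integer $0\le s<n^L$. Admissible words therefore correspond to pairs $(y,s)$ with $y\in\Gamma^d$ and $\ell(y)=Y$. For such a word,

$$\sum\beta=|y|^2+\eta^2s^2>0,\qquad\sum\omega=2Y\eta s,$$

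so its tip is (15).

Given $u\in S$ with $\ell(u)\ge0$, take $y$ from Lemma 4. Then $m\le|y|/\eta\le2m^2<n^L$, so we may take $s$ to be an integer nearest to $|y|/\eta$. This gives

$$u\cdot z\ge\Big(1-\frac1{4m^2}\Big)\cos\frac5m\ge1-\frac{13}{m^2}.$$

By symmetry, the union of the segments $[-z,z]$ has hull error at most $13/m^2<\varepsilon$. Lemma 3 and a slight rescaling give a centered vote satisfying (2), with $T\le2dn^2\,\#\Gamma$. Finally, $L\ge2\sqrt d/3$, so $n^2\le4(2m^2)^{2/L}\le C\varepsilon^{-3/\sqrt d}$. ∎

## 5. DEPTH REGIONS AND ELLIPSOIDS

Votes, convex hulls and depth regions all commute with invertible affine maps. The results therefore hold for every ellipsoid, with the same constants. A hull error $\varepsilon$ also gives a relative loss of volume at most $1-(1-\varepsilon)^d\le d\varepsilon$. For depth regions we obtain the following.

**COROLLARY 1.** *Let $E$ be an ellipsoid centered at the origin. Consider multisets $P$ of $T$ points such that*

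$$E\subset D_k(P)\subset(1+\varepsilon)E.\tag{17}$$

(i) *For any $k$, (17) forces $T\ge(d-1)/(4\sqrt\varepsilon)$.*

(ii) *For $0<\alpha<1/2$ and all large $T$, (17) can be achieved with $k=\lceil\alpha T\rceil$ and $\varepsilon=C(d,\alpha)/T^2$.*

(iii) *If $\varepsilon\ge e^{-\sqrt d}$, then (17) can be achieved for some $k$ with $T\le Cd\,\varepsilon^{-1/2}\log(d/\varepsilon)$, where $C$ is absolute.*

*Proof.* We may take $E=B$. By Lemma 1, (17) implies that $\mathcal N_k(P)$ has hull error at most $\varepsilon$. Conversely, hull error at most $\varepsilon/2$ implies (17). Now apply Theorems 1, 2 and 3(ii). In (iii), the factor $(\varepsilon/2)^{-3/\sqrt d}$ is bounded, and for $d\le3$ a fixed polytope with $k=1$ suffices. ∎

## 6. REMARKS

For $d\ge3$, taking the convex hull is essential. Suppose $(1-\varepsilon)B\subset\mathcal N\subset B$. For each $u\in S$, the segment $[(1-\varepsilon)u,(1+\varepsilon)u]$ must meet a bounding hyperplane $\{a\cdot x=b\}$, where $|a|=1$. This forces $|a\cdot u-b|\le\varepsilon$, which holds on a part of $S$ of area $O_d(\varepsilon)$. Hence $\varepsilon\ge c_d/T$.

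By (6) and (7), the depth regions in Corollary 1(ii) have order $T^{d-1}$ facets, the largest order possible. In dimension three, center regions with quadratically many faces were known from Agarwal, Sharir and Welzl [1].

Repeated and collinear points are only a convenience. The quantile $q$ of Lemma 1 depends continuously on $P$, uniformly on $S$. So Corollary 1 also holds for points in general position.

Two gaps remain. We do not know whether the logarithm in (4) is needed. Because of it, the bound of [2] is still smaller when $\varepsilon$ is fixed and $d\to\infty$. We also do not know whether $C_d$ in (3) can be taken polynomial in $d$.

## APPENDIX A

We prove Lemma 2. At the scale $1/m$, the contact points of one copy look like a lattice, and the phases of the other copies are almost linear on it. We choose the $\lambda_r$ so that, for at least one copy at each point, these phases are well spread.

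*Step 1: a form of Kronecker's theorem.* Put $\tau=1/(4Rd)$. There is $H\ge1$ with the following property. Let $n\le Rd$, and let $G$ be a subgroup of $\mathbb R^n/\mathbb Z^n$ that is annihilated by no $c\in\mathbb Z^n$ with $0<|c|\le H$. Then every coset of $G$ meets the open cube $(1-\tau,1)^n$.

To see this, choose for each $n$ a continuous $f\ge0$ of integral 1 that vanishes off the cube. Choose a trigonometric polynomial uniformly within $1/3$ of $f$, and let $H$ bound all the frequencies used. Each nonconstant term has mean zero on every coset of the closure of $G$. So $f$ has mean at least $1/3$ on that coset. Since the cube is open, the claim follows.

*Step 2: the choice of scales.* For $c\in\mathbb R^d$, let $v_s(c,x)$ be the gradient along $S$, at $x$, of $\sum_jc_ju_{sj}$. Call $c$ *proper at $(s,x)$* if it has at least one zero coordinate, and if $c_j=0$ whenever $|u_{sj}(x)-1/d|\ge3\gamma$. For such $c$,

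$$d^{-2}|c|\le|v_s(c,x)|\le2|c|.\tag{18}$$

Indeed, the full gradient is $y=2\sum_jc_j(a_{sj}\cdot x)a_{sj}$. On the support of $c$ we have $u_{sj}(x)\ge1/(2d)$, so $2|c|^2/d\le|y|^2\le4|c|^2$. The sum of the $u_{sj}(x)$ over this support is at most $(d-1)(1/d+1/d^2)=1-d^{-2}$. Hence $(y\cdot x)^2\le(1-d^{-2})|y|^2$, and (18) follows.

Put $K=4HRd^2$, and consider positive vectors $\lambda$ with $\lambda_{s+1}>K\lambda_s$ for all $s<R$. Call $r$ *resonant at $x$* if

$$\sum_{s=1}^R\lambda_sv_s(c_s,x)=0\tag{19}$$

for some integer vectors $c_s$, proper at $(s,x)$, such that those with $s\ne r$ have norm at most $H$ and are not all zero. No bound is placed on $c_r$. We claim that for almost every such $\lambda$, at most $d-1$ indices are resonant at any point of $S$.

Suppose $r$ is resonant, and write $v_s=v_s(c_s,x)$. Let $t$ be the largest index other than $r$ with $c_t\ne0$. The terms of (19) with $s\ne r,t$ have total norm at most $2HR\lambda_t/K=\lambda_t/(2d^2)$. Therefore

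$$\frac{\lambda_t}{2d^2}\le\lambda_r|v_r|\le2HR\lambda_t.$$

The first inequality shows that $c_r\ne0$, so $|v_r|\ge d^{-2}$. The second then gives $\lambda_r<K\lambda_t$, so $r<t$. Returning to the first, we find

$$|v_r|\ge\frac K{2d^2}=2HR>\sum_{s\ne r}|v_s|.\tag{20}$$

The inner product of (19) with $v_r/|v_r|^2$ is thus an equation

$$\lambda_r+\sum_{s\ne r}b_{rs}(x)\lambda_s=0,\qquad\sum_{s\ne r}|b_{rs}(x)|<1.\tag{21}$$

For fixed integer vectors $c_s$, the coefficients are smooth on the open subset of $S$ where $|v_r|>\sum_{s\ne r}|v_s|$.

If $d$ distinct indices are resonant at the same $x$, their equations (21) form a strictly diagonally dominant system in the corresponding $d$ coordinates of $\lambda$. These coordinates are then smooth functions of $x$ and the other $R-d$ coordinates. So $\lambda$ lies in a smooth image of a manifold of dimension $(d-1)+(R-d)=R-1$, which is a null set. There are only countably many choices of indices and integer vectors. This proves the claim, and we fix $\lambda$ outside the exceptional set.

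*Step 3: density.* Suppose the lemma fails for this $\lambda$. Then for each $i$ there are $m=m(i)\ge i$ and $x_i\in S$ with no good point within $i/m$ of $x_i$. Pass to a subsequence with $x_i\to x$. Since $x$ lies in at least $d$ of the sets $U_r$, we can choose $r$ not resonant at $x$ with $x\in U_r$.

For each $s$, choose $j_s$ minimizing $w(u_{sj}(x))$, and let

$$J_s=\{j\ne j_s:|u_{sj}(x)-1/d|<3\gamma\}.$$

Vectors supported on $J_s$ are proper at $(s,x)$. We have $\#J_r=d-1$, so by (18) the map $\chi=(u_{rj})_{j\in J_r}$ is a chart of $S$ near $x$. For fixed $z\in\mathbb Z^{J_r}$ and large $i$, put

$$x_i(z)=\chi^{-1}\Big(\frac{\lfloor m_r\chi(x_i)\rfloor+z}{m_r}\Big),$$

with the integer part taken coordinatewise. Then $|x_i(z)-x_i|\le C(z)/m$ and $x_i(z)\in U_r$. The numbers $m_ru_{rj}(x_i(z))$ are integers for $j\in J_r$. So is the remaining one, because all $d$ of them sum to $m_r$.

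Let $\vartheta_i(z)$ be the vector of the phases $m_su_{sj}(x_i(z))$ modulo 1, over $s\ne r$ and $j\in J_s$. Pass to a subsequence with $\vartheta_i(0)\to\vartheta$. By the mean value theorem, $\vartheta_i(z)\to\vartheta+Wz$ for every $z$, where row $(s,j)$ of the matrix $W$ is

$$\frac{\lambda_s}{\lambda_r}\,D(u_{sj}\circ\chi^{-1})(\chi(x)).$$

Suppose an integer vector $c=(c_s)_{s\ne r}$ with $0<|c|\le H$ annihilated $W\mathbb Z^{J_r}$ modulo 1. Then $c_r=-W^{\mathsf T}c$ would be an integer vector, and (19) would hold. This is excluded by the choice of $r$. By Step 1, there is $z$ for which $\vartheta+Wz$ lies in the open cube. (If there are no phases, take $z=0$.)

For this $z$ and large $i$, we have $\sigma(m_su_{sj}(x_i(z)))<\tau$ whenever $s\ne r$ and $j\in J_s$. For $j\notin J_s\cup\{j_s\}$, the weight $w(u_{sj}(x_i(z)))$ vanishes. The weight for $j=j_s$ tends to $g_s(x)$, as does $g_s(x_i(z))$. Hence

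$$E_s(x_i(z))\le g_s(x_i(z))+(d-1)\tau+o(1),$$

which gives (10) for large $i$. Thus $x_i(z)$ is a good point within $C(z)/m$ of $x_i$. This is a contradiction once $i>C(z)$. ∎

## APPENDIX B

We prove Lemma 3. Step 2 turns a prescribed sum into a linear dependence by using the sum of the roots of a polynomial. This device comes from complexity arguments for degeneracy testing; see Khachiyan [10] and Erickson [8].

*Step 1: removing the vector constraints.* Replace $c(a)$ by $c(a)+\xi\cdot v(a)$. For $\xi$ outside finitely many hyperplanes, the new $c$ is injective on each $A_j$, and the new values sum to 1 exactly for the admissible words. Also add a small positive number to every $\omega(a)$. Both changes move the tips arbitrarily little. We may therefore assume that $v=0$ and that all $\omega(a)>0$.

*Step 2: linear forms with prescribed dependences.* Put $t_j=(d+1)^j$. For small $\delta>0$, give each $a\in A_j$ the node $t_a=t_j+\delta c(a)$. These nodes are distinct. For $x\in\mathbb R^d$, define

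$$\Psi_x(t)=\ell(x)\prod_i(t-t_i)-\delta\sum_ix_i\prod_{i'\ne i}(t-t_{i'}).$$

Evaluation at $t_1,\dots,t_d$ shows that $x\mapsto\Psi_x$ is injective. The coefficients of $t^d$ and $t^{d-1}$ are $\ell(x)$ and $-\ell(x)(\sum_it_i+\delta)$. By counting dimensions, the $\Psi_x$ are exactly the polynomials of degree at most $d$ whose top two coefficients are related in this way.

For $a\in A_j$, define the linear form

$$f_a(x)=-\frac{\Psi_x(t_a)}{\delta\prod_{i\ne j}(t_a-t_i)}=x_j-c(a)\ell(x)+\delta c(a)\sum_{i\ne j}\frac{x_i}{t_a-t_i}.\tag{22}$$

Let $I$ be a set of $d$ letters. The forms $f_a$, $a\in I$, are dependent exactly when $\prod_{a\in I}(t-t_a)$ is some $\Psi_x$, that is, when

$$\sum_{a\in I}t_a=\sum_it_i+\delta.$$

For small $\delta$, uniqueness of expansions in base $d+1$ shows that this happens exactly when $I$ has one letter from each $A_j$ and $\sum_{a\in I}c(a)=1$. So the dependent sets $I$ are the admissible words.

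For admissible $I$, the common kernel of the forms is a line, spanned by a vector $x^I$ with $\ell(x^I)=1$. There is one relation $\sum_{a\in I}\mu_af_a=0$, up to scale. As $\delta\to0$, (22) shows that $x^I\to(c(a_1),\dots,c(a_d))$. Every relation among the limiting forms $x_j-c(a_j)\ell(x)$ has equal coefficients, so we may normalize $\mu$ to have $\mu_a\to1$ for all $a\in I$. For small $\delta$, then, all $\mu_a$ are positive and

$$\rho_I=\frac{\sum_{a\in I}\mu_a\omega(a)}{\sum_{a\in I}\mu_a\beta(a)}>0.$$

Moreover, $\rho_Ix^I$ tends to the tip of $I$. Fix such a small $\delta$.

*Step 3: thin slabs.* For $\tau>0$, define $p_a$ by

$$p_a\cdot x=\frac{f_a(x)+\tau\beta(a)\ell(x)}{\tau\omega(a)}.$$

Let $P=\{\pm p_a:a\in A\}$ and $k=\#A-d+1$. Then $\mathcal N_k(P)$ consists of the points lying in at least $d$ of the slabs $|p_a\cdot x|\le1$. It is the union, over all sets $I$ of $d$ letters, of the symmetric convex sets

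$$\Pi_I=\{x:|f_a(x)+\tau\beta(a)\ell(x)|\le\tau\omega(a)\text{ for all }a\in I\}.$$

If $I$ is not admissible, its forms are independent, and $\Pi_I$ shrinks to $\{0\}$ as $\tau\to0$.

If $I$ is admissible, combining the inequalities with weights $\mu_a$ gives $|\ell(x)|\le\rho_I$ on $\Pi_I$. Hence $f_a(x)=O(\tau)$ there for all $a\in I$, and so $x=\ell(x)x^I+O(\tau)$.

Conversely, the system

$$f_a(y)=\omega(a)-\rho_I\beta(a)\qquad(a\in I)$$

is solvable, because its right side is orthogonal to $\mu$. After subtracting a multiple of $x^I$, we may take $\ell(y)=0$. Then $\rho_Ix^I+\tau y\in\Pi_I$. Thus $\Pi_I$ converges to the segment $[-\rho_Ix^I,\rho_Ix^I]$.

Letting first $\tau$ and then $\delta$ tend to zero proves the lemma. ∎
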